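# A Simple Analysis of Odd Sketches, One Ball at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Odd Sketch of Mitzenmacher, Pagh and Pham hashes $m$ items into $n$ bins and keeps the parity of each bin. Its guarantees rest on the concentration of the number $X$ of odd bins. The original analysis passes through a Poisson model, and finds the variance by a separate study of pairs of bins. We derive the mean, the variance and the tail bound from a single fact: a new ball changes $X$ by $\pm1$, with a drift that is linear in $X$. The proof is self-contained.

For a fully random hash function, all $n\ge3$, $m\ge1$ and $\epsilon\ge0$, and $p=(1-e^{-2m/n})/2$, we obtain $\mathbf{Pr}(|X/n-p|\ge\epsilon)\le 2e^{1-2n\epsilon^2}$. This is the original bound with a factor $\sqrt m$ removed. For $m=O(n)$ it follows that the set-size estimator has mean square error $O(n)$, provided a polynomially bounded default value is returned where its formula is undefined.

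**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**Keywords:** Odd Sketch; Balls and bins; Ehrenfest urn; Concentration

## 1. INTRODUCTION

Finding near-duplicates in a large collection calls for short summaries from which one can estimate the Jaccard similarity $J=|A\cap B|/|A\cup B|$ of two sets. The Odd Sketch [11] is designed for the case where $J$ is close to 1. Comparing two such sketches amounts to a balls-and-bins experiment, so their reliability comes down to one question:

*If $m$ balls are thrown independently and uniformly into $n$ bins, how far can the number $X$ of bins with an odd load stray from its typical value?*

The parities of the bins are dependent, and earlier work goes to some trouble to deal with this. We show that there is no need to look at individual bins. Following the single number $X$ as the balls arrive gives a simpler analysis and a stronger bound.

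### 1.1 Earlier Work

#### 1.1.1 Analysis through the Poisson model

The paper [11] has no numbered theorem. Its main theoretical result is the guarantee developed in its Sections 2.2–2.4. With $p=(1-e^{-2m/n})/2$, the central inequality is

$$\mathbf{Pr}(|X/n-p|\ge\epsilon)\le 2e\sqrt m\,e^{-2n\epsilon^2}. \tag{1}$$

It comes with exact formulas for the mean and variance of $X$, the bound $|\mathbf E[X]-np|\le1$, and an asymptotic comparison of the variance with $np(1-p)$. The conclusion is that the estimator of $m$ has variance $O(n)$ when $p$ stays away from $1/2$.

The proof of (1) replaces the loads by independent Poisson variables, computes the probability that such a variable is odd, and applies a Chernoff bound. It then returns to the true model using [12, Corollary 5.9], which costs the factor $e\sqrt m$.

We know of no later proof of (1). Wang, Meng and Xu [15] reuse the variance formula and approximate the variance of the estimator by a truncated Taylor series. To obtain independent bins, they modify the sketch.

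#### 1.1.2 The Ehrenfest urn

As a function of the number of balls, $X$ is the Ehrenfest chain [6], whose moments are classical [8]. The link between this chain and parities in random allocations is known; see, for example, [4, 13].

Our concentration argument is the method of Hoeffding [7] and Azuma [1], with the influence of each step decaying geometrically over time. This idea is established in the theory of contracting Markov chains, in work of Djellout, Guillin and Wu [5], Luczak [10] and Ollivier [14]. A close general statement is Theorem 2.1 of Barbour, Brightwell and Luczak [2]. Applied to our chain, it gives a Bernstein-type bound with the same variance term as our Lemma 2. The additional linear term in that bound prevents it from reaching the exponent in (1). We do not use any of these results, and we do not claim the method as new.

### 1.2 Our contribution

We prove the whole guarantee of [11] for a fully random hash function, which is also the assumption made there. The main step is a short induction on the number of balls. It is essentially the proof of the Chernoff bound that [11] quotes, with one extra factor of $1-2/n$, and it applies directly to the dependent bins. Centering at $np$ instead of the true mean costs only a constant factor. Hence the exponent of (1) is preserved and the factor $\sqrt m$ disappears.

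The estimator's formula is undefined when at least half the bins are odd, so a variance bound needs a convention for that event. We treat both a cap on the estimate and a default value.

## 2. ODD SKETCHES

### 2.1 Construction

Fix $n\ge3$ and a fully random function $h$ with values in $\{1,\dots,n\}$. Bit $i$ of $odd(S)$ is the parity of $|\{x\in S:h(x)=i\}|$. An element common to two sets contributes twice to the exclusive-or of their sketches, so

$$odd(S_1)\oplus odd(S_2)=odd(S_1\Delta S_2).$$

It therefore suffices to estimate the size $m$ of one set from the number $X$ of 1s in its sketch. We regard the elements as balls and the bit positions as bins.

### 2.2 Estimation

Define

$$F(x)=\frac n2\left(1-e^{-2x/n}\right),\qquad p=\frac{F(m)}{n}.$$

The estimator of [11] is

$$\hat m=F^{-1}(X)=-\frac n2\ln\left(1-\frac{2X}{n}\right)$$

for $X<n/2$. We set $\hat m=\infty$ for $X\ge n/2$.

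### 2.3 Analysis

Write $\rho=1-2/n$ and

$$v=\frac1{1-\rho^2}=\frac{n^2}{4(n-1)}.$$

The following statement contains the guarantee of [11].

**THEOREM 1.** *Let $n\ge3$ and $m\ge1$, and let $h$ be fully random.*

*(a) We have $\mathbf E[X]=n(1-\rho^m)/2$ and $0\le\mathbf E[X]-np\le1/e$.*

*(b) For every $\epsilon\ge0$,*

$$\mathbf{Pr}(|X/n-p|\ge\epsilon)\le\min\left\{2e^{-2(n-2)\epsilon^2},\ 2e^{1-2n\epsilon^2}\right\}.$$

*(c) We have*

$$\mathbf{Var}[X]=n^2\,\frac{(1-4/n)^m-\rho^{2m}}4+n\,\frac{1-(1-4/n)^m}4\le v.$$

*If $n\to\infty$ and $m/n\to\mu\in(0,\infty)$, then eventually $\mathbf{Var}[X]<np(1-p)$.*

*(d) For every real $M\ge m$,*

$$|\min(\hat m,M)-m|\le e^{2M/n}|X-np|,\qquad \mathbf E\left[(\min(\hat m,M)-m)^2\right]\le e^{4M/n}\,\frac{n+3}4.$$

*Moreover, fix constants $\mu_0,C>0$ and suppose that $m\le\mu_0n$. Let $m^*=\hat m$ when $X<n/2$, and let $m^*$ be any default value in $[0,n^C]$ otherwise. Then $\mathbf E[(m^*-m)^2]=O(n)$, with a constant depending only on $\mu_0$ and $C$.*

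Let $X_t$ be the number of odd bins after $t$ balls, so that $X_0=0$ and $X_m=X$. The count goes down by one if the next ball lands in an odd bin, and up by one otherwise. Thus

$$X_{t+1}=X_t+\xi_t,\qquad \xi_t\in\{-1,1\},\qquad \mathbf E[\xi_t\mid X_t]=1-\frac{2X_t}n. \tag{2}$$

All four parts follow from (2).

**PROOF OF (a).** By (2), $\mathbf E[X_{t+1}]=1+\rho\,\mathbf E[X_t]$, which gives the formula for the mean.

Put $u=2/n$ and $\delta=\mathbf E[X]-np=(e^{-mu}-\rho^m)/u$. The inequalities $1-u\le e^{-u}$ and $1+u\le e^u$ give $e^{-u}\ge\rho\ge e^{-u}(1-u^2)$. Taking $m$th powers and using Bernoulli's inequality,

$$e^{-mu}\ge\rho^m\ge e^{-mu}(1-mu^2).$$

Hence $0\le\delta\le mu\,e^{-mu}\le1/e$. □

#### 2.3.1 Concentration

We need Hoeffding's lemma [7] only for a single random sign, where it is a one-line calculation.

**LEMMA 1.** *If $\xi\in\{-1,1\}$ has mean $a$, then $\mathbf E[e^{\lambda\xi}]\le e^{a\lambda+\lambda^2/2}$ for all real $\lambda$.*

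**PROOF.** The function $g(\lambda)=\ln\mathbf E[e^{\lambda\xi}]=\ln(\cosh\lambda+a\sinh\lambda)$ satisfies $g(0)=0$, $g'(0)=a$ and $g''=1-(g')^2\le1$. □

Each ball shrinks the existing deviation by the factor $\rho$ on average, and adds one sign's worth of noise. These effects balance at the value $v$, because $v=\rho^2v+1$.

**LEMMA 2.** *Let $Z_t=X_t-\mathbf E[X_t]$. For all $t\ge0$ and all real $\lambda$, we have $\mathbf E[e^{\lambda Z_t}]\le e^{v\lambda^2/2}$.*

**PROOF.** The case $t=0$ is trivial. By (2) and Lemma 1,

$$\mathbf E[e^{\lambda X_{t+1}}\mid X_t]\le e^{\lambda(1+\rho X_t)+\lambda^2/2}.$$

Divide by $e^{\lambda\mathbf E[X_{t+1}]}=e^{\lambda(1+\rho\mathbf E[X_t])}$, take expectations, and use the induction hypothesis at $\rho\lambda$:

$$\mathbf E[e^{\lambda Z_{t+1}}]\le e^{\lambda^2/2}\,\mathbf E[e^{\rho\lambda Z_t}]\le e^{(1+\rho^2v)\lambda^2/2}=e^{v\lambda^2/2}.\qquad\square$$

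**PROOF OF (b).** We have $X-np=Z_m+\delta$. For $\lambda\ge0$, Markov's inequality and Lemma 2, applied to each tail, give

$$\mathbf{Pr}(|X-np|\ge\epsilon n)\le(e^{\lambda\delta}+e^{-\lambda\delta})\,e^{v\lambda^2/2-\lambda\epsilon n}.$$

Choose $\lambda=\epsilon n/v\le4\epsilon$. The last factor becomes $e^{-2(n-1)\epsilon^2}$. By Lemma 1 with $a=0$, the first factor is at most $2e^{\lambda^2\delta^2/2}\le2e^{8\epsilon^2/e^2}$. Since $2+8/e^2<3.09$,

$$\mathbf{Pr}(|X/n-p|\ge\epsilon)\le2e^{-2n\epsilon^2+3.09\epsilon^2}. \tag{3}$$

This implies the first bound. It also implies the second for $\epsilon\le0.568$, since then $3.09\epsilon^2<1$.

Larger deviations cannot occur. Indeed, $p-X/n\le1/2$. In the other direction, $F$ is increasing and concave with $F(0)=0$, and $X\le\min(m,n)$. Hence $np\ge F(X)\ge XF(n)/n$, and so

$$X/n-p\le1-F(n)/n=(1+e^{-2})/2<0.568.\qquad\square$$

In particular, (1) holds for every $m\ge1$. To make the failure probability at most $\eta\in(0,1)$ it suffices to take $n\ge2+\ln(2/\eta)/(2\epsilon^2)$, whatever the value of $m$.

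#### 2.3.2 Variance bound

The exact variance comes from squaring the same step.

**PROOF OF (c).** Put $W_t=n-2X_t$ and $\tau=1-4/n$. By (2), $W_{t+1}=W_t-2\xi_t$ and $\mathbf E[\xi_t\mid W_t]=W_t/n$. Therefore

$$\mathbf E[W_{t+1}^2]=\tau\,\mathbf E[W_t^2]+4.$$

This recurrence has fixed point $n$ and starts at $n^2$, so $\mathbf E[W_m^2]=n+(n^2-n)\tau^m$. Subtracting $\mathbf E[W_m]^2=n^2\rho^{2m}$ and dividing by 4 gives the formula. Comparing the coefficients of $\lambda^2$ at $\lambda=0$ in Lemma 2 gives $\mathbf{Var}[X]\le v$.

For the last claim, note that $\rho^2-\tau=4/n^2$. For $n\ge4$, the mean value theorem places $n^2(\rho^{2m}-\tau^m)/4$ between $m\tau^{m-1}$ and $m\rho^{2(m-1)}$. Hence

$$\frac{\mathbf{Var}[X]}n\longrightarrow\frac{1-e^{-4\mu}}4-\mu e^{-4\mu},$$

while $p(1-p)\to(1-e^{-4\mu})/4$. □

The same asymptotic expression appears in [15]. It shows that the coefficient of $n^2$ in (c) has order $1/n$, rather than $O(1/n^2)$ as stated in [11]. The conclusions of [11] about the variance are unaffected.

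### 2.4 Accuracy of the estimator

It remains to transfer these bounds through $F^{-1}$.

**PROOF OF (d).** For any $M>0$ we have

$$F(\min(\hat m,M))=\min(X,F(M)),\qquad F(\min(m,M))=\min(np,F(M)).$$

These two values differ by at most $|X-np|$. Since $F'\ge e^{-2M/n}$ on $[0,M]$,

$$|\min(\hat m,M)-\min(m,M)|\le e^{2M/n}|X-np|. \tag{4}$$

By (a) and (c),

$$\mathbf E[(X-np)^2]\le v+e^{-2}\le(n+3)/4. \tag{5}$$

For $M\ge m$, (4) and (5) give the first two claims.

For $m^*$, take $M=(\mu_0+1)n$. The event $\hat m\le M$ contributes $O(n)$ to the mean square error, by what we just proved. On its complement,

$$X/n-p\ge\frac{F(M)-F(m)}n\ge\frac{e^{-2\mu_0}(1-e^{-2})}2,$$

so by (b) the complement has probability $e^{-\Omega(n)}$. If $X<n/2$, then $1-2X/n\ge1/n$ and $\hat m\le(n/2)\ln n$. Thus $|m^*-m|$ is always bounded by a polynomial in $n$, and the complement contributes $o(1)$. □

To recover the numerical form used in [11], suppose that $p<0.4$ and choose $M$ with $F(M)=0.4n$, so that $e^{2M/n}=5$. By (b) and (d), with probability at least $1-2e^{1-2n(0.4-p)^2}$ we have both $X<0.4n$ and $|\hat m-m|\le5|X-np|$.

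### 2.5 Jaccard similarity

The same inequalities control the complete similarity estimate. Let $A,B$ be nonempty subsets of a finite universe. Take $k$ independent uniformly random permutations $\pi_i$ of the universe, independent of $h$. Following Broder [3], form the minhashes

$$S_1=\{(i,\min\pi_i(A))\}_{i\le k},\qquad S_2=\{(i,\min\pi_i(B))\}_{i\le k}.$$

The $i$th entries agree exactly when the first element of $A\cup B$ under $\pi_i$ lies in $A\cap B$, which has probability $J$. So $m=|S_1\Delta S_2|$ is twice a binomial variable with parameters $k$ and $1-J$. Compute $\hat m$ from $odd(S_1)\oplus odd(S_2)$, and define the capped estimator

$$\hat J=1-\frac{\min(\hat m,n)}{2k}.$$

**COROLLARY 1.** *If $2k(1-J)\le n$, then*

$$\sqrt{\mathbf E[(\hat J-J)^2]}\le\frac{e^2\sqrt{n+3}}{4k}+\sqrt{\frac{J(1-J)}k}.$$

*In particular, if $n\ge4$, $0\le J_0<1$, $J\ge J_0$ and $k=\lceil n/(4(1-J_0))\rceil$, then the mean square error is $O((1-J_0)^2/n)$.*

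**PROOF.** Let $m_0=\mathbf E[m]=2k(1-J)\le n$. Then $|\min(m,n)-m_0|\le|m-m_0|$, and (4) with $M=n$ gives

$$2k\,|\hat J-J|\le e^2|X-F(m)|+|m-m_0|.$$

Inequality (5) holds conditionally on the minhashes, trivially so when $m=0$. Also $\mathbf{Var}[m]=4kJ(1-J)$. The triangle inequality in $L^2$ gives the first bound.

For the stated choice of $k$ we have $2k(1-J)\le n/2+2\le n$ and $1/k\le4(1-J_0)/n$, which gives the second. □

This is the choice of $k$ recommended in [11], up to rounding. For comparison, the variance of 1-bit minwise hashing [9] with $n$ bits, in the form quoted in [11], is $(1-J^2)/n$. At $J=J_0$ the ratio of our bound to that variance is $O(1-J_0)$.

## 3. COMPARISON OF THE PROOFS

The table lists what each analysis needs.

| Claim | Analysis in [11] | This paper |
|---|---|---|
| Mean | A two-state chain for one bin | Expectation of (2) |
| Exact variance | A case analysis for two bins and a second chain | Square of (2) |
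| Variance $O(n)$ | Asymptotic cancellation in the exact formula | The $\lambda^2$ term of Lemma 2 |
| Tail bound | Poisson parity formula, Chernoff bound, and transfer lemma | Exponential of (2), Lemma 1, and recentering |

The derivation of (1) in [11] is brief because it quotes the Chernoff bound and the transfer lemma. The transfer lemma in turn needs the description of balls and bins as conditioned Poisson variables, and a Stirling-type estimate. Our argument parallels the proof of the Chernoff bound alone. The only additional work is the elementary recentering from $\mathbf E[X]$ to $np$.

## 4. CONCLUSION

With fully random hashing, the number of 1s in an Odd Sketch moves by one at each insertion and has linear drift. This fact yields its mean, its variance, and a tail bound that holds uniformly in the number of items. The accuracy of the estimator for $m=O(n)$, with a cap or a default value as in Theorem 1(d), follows by inverting one monotone function. Neither a Poisson model nor the joint distribution of any two bins is needed.

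## 5. REFERENCES

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[2] A. D. Barbour, G. Brightwell, and M. Luczak. Long-term concentration of measure and cut-off. arXiv:1902.00822, 2019.

[3] A. Z. Broder. On the resemblance and containment of documents. In *Sequences*, pages 21–29, 1997.

[4] R. W. R. Darling, M. D. Penrose, A. R. Wade, and S. L. Zabell. Rank deficiency in sparse random GF[2] matrices. arXiv:1211.5455, 2012.

[5] H. Djellout, A. Guillin, and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 32:2702–2732, 2004.

[6] P. Ehrenfest and T. Ehrenfest. Über zwei bekannte Einwände gegen das Boltzmannsche H-Theorem. *Phys. Z.*, 8:311–314, 1907.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

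[8] M. Kac. Random walk and the theory of Brownian motion. *Amer. Math. Monthly*, 54:369–391, 1947.

[9] P. Li and A. C. König. b-bit minwise hashing. In *WWW*, pages 671–680, 2010.

[10] M. J. Luczak. Concentration of measure and mixing for Markov chains. arXiv:0809.4856, 2008.

[11] M. Mitzenmacher, R. Pagh, and N. Pham. Efficient estimation for high similarities using Odd Sketches. In *WWW*, 2014.

[12] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[13] F. Montégut. Double asymptotic for random walks on hypercubes. arXiv:1801.03741, 2018.

[14] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 256:810–864, 2009.

[15] H. Wang, J. Meng, and J. Xu. OddEEC: A new sketch technique for error estimating coding. arXiv:2508.11842, 2025.
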